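# A Trichotomy for the Testable Implications of Bow-Free Semi-Markovian Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The equality constraints of a causal model with hidden variables can be listed from its graph. This paper determines what kind of testable implications remain, for every bow-free semi-Markovian graph. After a simple reduction of the graph, the size of the largest c-component decides. At size one, conditional independences describe the model. At size two, the implications on each support are linear in the c-factors, and testing a probability table is NP-complete. At size three or more they are *universal*: every closed semialgebraic subset of a cube is the set of compatible members of some affine family of tables, and testing is complete for the existential theory of the reals. We also determine which models on three observed variables are universal. Throughout, the graph is fixed, observed domains are finite but arbitrarily large, and hidden domains are unrestricted. The tables in our constructions contain zeros.

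## 1 Introduction

A Bayesian network with hidden variables can be refuted by data that satisfy all of its conditional independences. Tian and Pearl (2002) gave a procedure that derives further equalities from the c-components of the graph, and Evans (2018) proved that for discrete variables these equalities determine the model up to inequalities. They do not, however, tell us whether a given table could have come from the model. Consider the networks of Figure 1, all taken from Tian and Pearl's paper, where a bidirected edge stands for a hidden common cause.

> (a) $A\to B\to C\to D$, $\quad A\to D$, $\quad B\leftrightarrow D$
>
> (b) $A\to B\to C\to D$, $\quad B\leftrightarrow D$
>
> (c) $A\to B\to C\to D$, $\quad A\leftrightarrow C$, $\quad A\leftrightarrow D$
>
> Figure 1

Network (a) is described by one conditional independence. Network (b), Verma's graph, adds conditions that are linear in a c-factor. We will see that network (c) can express any system of polynomial equations in bounded variables. This paper shows that these are the only three behaviors among *bow-free semi-Markovian* graphs, in which each hidden variable is a root with two observed children that are not joined by an arrow. It also gives a graphical criterion that tells them apart. The class includes a graph for every system of constraints that the Tian–Pearl procedure can produce, up to equivalence [Shpitser et al., 2018].

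All constraints of a discrete model can in principle be found by quantifier elimination [Geiger and Meek, 1999], because hidden domains may be taken finite [Rosset et al., 2018]. They can also be approximated by a hierarchy of linear programs [Navascués and Wolfe, 2020]. Both methods are expensive, and one might hope to replace them with a graphical analysis, as was done for equalities. Our results locate the limit of that hope. For each graph of the third kind, testing a table is as hard as solving polynomial equations over the reals. Moreover, any quantifier-free description of the model with $s$ states per variable needs polynomials of degree $2^{\Omega(\sqrt s)}$.

The first two behaviors are largely known. Evans (2023) showed that a model lacks inequality constraints exactly when it equals a model without hidden variables. Henson et al. (2014) gave a sufficient graphical condition for this, and Fritz (2012) characterized it for graphs with only bidirected edges. Sachs et al. (2026) derive all constraints of models that are linear in their response functions, and the NP-hardness in the second case comes from Pitowsky (1991). Nonlinear inequalities are known for particular graphs of the third kind [Branciard et al., 2010].

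Our contribution is the universality of the third case and the proof that the three cases are exhaustive. Universality theorems go back to Mnëv (1988). Related hardness results either bound the number of hidden states [Shitov, 2016] or allow polynomial conditions in the input [Mossé et al., 2024]. Here the input is only a table.

Section 2 defines the models and the reduction. Section 3 treats small c-components. Section 4 translates polynomial equations into a question about incomplete records. Section 5 places that question inside the remaining graphs and proves the classification. Section 6 states what is left open.

## 2 Semi-Markovian Models

A *semi-Markovian graph* $G$ is a directed acyclic graph over observed variables $V=\{V_1,\dots,V_n\}$, together with bidirected edges. Each bidirected edge represents its own hidden root variable, whose children are the two endpoints. The graph is *bow-free* if no pair is joined by both an arrow and a bidirected edge. The *c-components* are the connected components of the bidirected edges.

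A *table* is a distribution of $V$ on finite domains. The model $\mathcal M(G)$ consists of the tables
$$P(v)=\sum_u\prod_i P(v_i\mid pa_i,u^i)\prod_j P(u_j), \tag{1}$$
where $pa_i$ and $u^i$ are the values of the observed and hidden parents of $V_i$.

Hidden domains are unrestricted, but finite ones suffice [Rosset et al., 2018]. Indeed, $P$ is a mixture over the values of any one hidden variable, so by Carathéodory's theorem that variable needs no more states than $P$ has entries. The hidden variables can be reduced in this way one at a time.

We may therefore assume that each observed variable is a function of its parents and a private noise, and that all hidden variables and noises have finitely many values, each of positive probability. Every combination of these values then yields an outcome in the support of $P$. A private noise may be merged into any hidden parent of its variable.

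For a fixed graph, $\mathrm{Test}(G)$ is the problem of deciding whether an explicitly listed rational table lies in $\mathcal M(G)$. The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to the real solvability of polynomial equations with integer coefficients. It contains NP. By (1) and the bound on hidden domains, $\mathrm{Test}(G)\in\exists\mathbb R$.

**Definition 1 (Universality)** *$G$ is universal if, for every $d$ and every closed semialgebraic set $K\subseteq[0,1]^d$, there are finite domains and an injective affine map $t\mapsto P_t$ from $[0,1]^d$ to tables such that*

1. *all $P_t$ have the same support;*
2. *every $P_t$ satisfies all polynomial equations that hold throughout $\mathcal M(G)$ on these domains;*
3. *$P_t\in\mathcal M(G)$ if and only if $t\in K$.*

Condition 2 covers the Tian–Pearl constraints with their denominators cleared. These constraints thus accept the whole family, although the model accepts only $K$, which may itself be defined by equations.

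Giving every variable outside a set $W$ a single state turns $\mathcal M(G)$ into the model of the subgraph induced on $W$. Universality and hardness therefore pass from an induced subgraph to $G$.

Next we define the reduction, a special case of rules in [Henson et al., 2014, Evans, 2016]. Call $A$ a *leaf* if it has exactly one bidirected edge, $A\leftrightarrow B$. If every observed parent of $A$ is a parent of $B$, we may *peel* $A$, replacing $A\leftrightarrow B$ by $A\to B$. A graph is *reduced* if no leaf can be peeled.

**Lemma 1** *Peeling a bow-free graph gives a bow-free graph with the same model.*

*Proof:* No bow is created. A new directed cycle would require a directed path from $B$ to a parent of $A$. That parent is also a parent of $B$, so there is no such path.

Let $U$ be the hidden variable of the edge. Sum the product of $P(u)$ and the factors of $A$ and $B$ over $u$. The result is a distribution of $A$ given its observed parents, times a distribution of $B$ given $A$ and the other parents of $B$. These are factors for the new graph. Conversely, given a model on the new graph, let $U$ be the private noise of $A$. Then $B$ can compute $A$ from $U$ and its own parents. □

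## 3 Small C-components

Order $V$ topologically and write $V^{(i)}=\{V_1,\dots,V_i\}$. Following Tian and Pearl (2002), let $Q[S]$ be the expression (1) with the first product restricted to $V_i\in S$. If $S$ is the c-component of $V_i$ and $P(v^{(i-1)})>0$, put
$$q_i(v)=\prod_{j\le i,\ V_j\in S}P(v_j\mid v^{(j-1)}). \tag{2}$$

**Lemma 2** *Suppose that every c-component of $G$ has at most two variables, with bows allowed. Then*

*(i) among tables with a given support, $\mathcal M(G)$ is defined by finitely many non-strict linear inequalities in the quantities (2);*

*(ii) $\mathrm{Test}(G)$ is in NP;*

*(iii) $G$ is not universal.*

*Proof:* Each c-component $S$ has at most one hidden variable. Its c-factor $Q[S]$ therefore ranges over the polytope spanned by the functions $\prod_{V_i\in S}\mathbf 1[v_i=f_i(pa_i)]$. We claim that a choice of c-factors generates $P$ exactly when
$$Q[S\cap V^{(i)}](v)=q_i(v)\quad\text{whenever } V_i\in S \text{ and } P(v^{(i-1)})>0. \tag{3}$$
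Necessity follows by taking consecutive ratios in $P(v^{(i)})=\prod_S Q[S\cap V^{(i)}]$. Conversely, (3) makes $\prod_S Q[S]$ equal to $P$ on the support of $P$. Both are distributions, so they are equal everywhere.

The left side of (3) is a marginal sum of $Q[S]$. Hence the vector (2) must lie in a linear image of a product of polytopes, which proves (i). For (ii), Carathéodory's theorem shows that polynomially many vertices of each polytope suffice to solve (3). Guess them and solve a linear program.

For (iii), take an affine family with constant support. The quantities (2) are rational in $t$ with positive denominators, so the compatible $t$ are defined by a conjunction of polynomial inequalities $f_j\ge0$. Suppose this set is $\{t\in[0,1]^2: t_1\le\frac12\text{ or }t_2\le\frac12\}$. The line $t_1=\frac12$ passes through its interior, so each nonzero $f_j$ contains the factor $t_1-\frac12$ to an even power. Then no $f_j$ changes sign at a generic point of that line with $t_2>\frac12$, although such a point is on the boundary of the set. This is a contradiction. □

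The next lemma, used here and in Section 5, shows that two variables that look randomized are in fact randomized.

**Lemma 3** *Let $\omega$ and $\rho$ be independent. Suppose that $B$ is a function of $\omega$, $X_1$ of $(B,\rho)$, $A$ of $(\omega,X_1)$, and $X_2$ of $(B,X_1,A,\rho)$. If $X_1$ is independent of $B$, and $X_2$ of $(B,X_1,A)$, then $\omega,X_1,X_2$ are mutually independent.*

*Proof:* The law of $X_1$ given $\omega$ depends only on $B$, so it is $P(x_1\mid b)=P(x_1)$. The law of $\rho$ given $(\omega,X_1)$ depends only on $(B,X_1)$. Hence the law of $X_2$ given $(\omega,X_1)$ depends only on $(B,X_1,A)$, and it is $P(x_2)$. □

**Lemma 4** *Let $G$ be reduced and bow-free, with a c-component of size two. Then $\mathrm{Test}(G)$ is NP-hard, and some table outside $\mathcal M(G)$ satisfies all polynomial equations of $\mathcal M(G)$.*

*Proof:* Let the c-component be $\{A,C\}$. Neither variable can be peeled, so $A$ has a parent $X_1$ that is not a parent of $C$, and $C$ has a parent $X_2$ that is not a parent of $A$. The four variables are distinct, and we pass to the subgraph induced on them. By symmetry let $X_1$ precede $X_2$.

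The correlation polytope is the convex hull of the matrices $zz^{\mathsf T}$ with $z\in\{0,1\}^r$. Membership in it is NP-complete [Pitowsky, 1991]. Given a symmetric matrix $p$, let $X_1,X_2$ be independent and uniform on $\{1,\dots,r\}$. Given their values $i,j$, let $A,C$ be binary with
$$E[A]=p_{ii},\qquad E[C]=p_{jj},\qquad E[AC]=p_{ij}.$$
If this prescribes a negative probability, then $p$ is outside the polytope. Otherwise it defines a table $P_p$.

If $p$ is in the polytope, a hidden vector $z$ generates $P_p$. Conversely, suppose $P_p\in\mathcal M(G)$, and let $\omega$ collect the hidden parent and the noises of $A$ and $C$. Lemma 3, with $B$ constant, shows that $(X_1,X_2)$ is independent of $\omega$. Since $A=C$ whenever $i=j$, both variables have the same response vector $z(\omega)$, and $p=E[zz^{\mathsf T}]$.

The polytope is full-dimensional among symmetric matrices, so a polynomial vanishing on $\mathcal M(G)$ vanishes at every $P_p$. For $r=3$, the choice $p_{ii}=\frac12$ and $p_{ij}=0$ for $i\ne j$ gives a table outside the model. □

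## 4 Encoding Polynomial Equations

### 4.1 An example

Let $p$ and $q$ be independent bits with unknown means $x$ and $y$. Someone who sees both bits publishes a truthful but incomplete record. It reads "$p=q=1$" with probability $c$. Otherwise it reads "$p=0$" or "$q=0$", each with probability $(1-c)/2$.

Only the first record is true when $p=q=1$, and it is true in no other case. Hence $xy=c$. Conversely, any $x,y\le\frac12$ with $xy=c$ can produce these frequencies, by dividing the case $p=q=0$ suitably between the other two records. The frequencies thus enforce a product without determining its factors.

### 4.2 Incomplete records

Take finite sets $\mathcal L$ and $\mathcal R$ of left and right *labels*. A *pattern* assigns values to some of four bits, the left bits $p=(p_1,p_2)$ and the right bits $q=(q_1,q_2)$. We write $*$ for an unassigned bit. A *record law* $m$ gives a distribution $m_{gh}$ over patterns for each $(g,h)\in\mathcal L\times\mathcal R$.

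Distributions $\theta_g$ and $\phi_h$ on $\{0,1\}^2$ *explain* $m$ if, for every $(g,h)$, there is a coupling of $(p,q)\sim\theta_g\otimes\phi_h$ with $\pi\sim m_{gh}$ in which $(p,q)$ always matches $\pi$. This is the selection problem for random sets [Artstein, 1983], with independence added.

Consider a system of quadratic equations in $t\in[0,1]^d$ and $s\in[0,1]^r$, with $N$ variables and terms in total. Let $K$ be the set of $t$ for which it has a solution $s$. We first simplify the system. Squaring by reciprocals is a familiar step in such reductions [Abrahamsen et al., 2018].

**Lemma 5** *There are an integer $M\ge2$ and a system of $O(N)$ equations*
$$y_i=c,\qquad y_i+y_j=y_l,\qquad \frac1{y_i}+\frac1{y_j}=\frac1{y_l}, \tag{4}$$
*with $i,j,l$ distinct and $0<c\le M$, in which $t$ enters only through equations $y_i=1+t_i$ for $i\le d$. A positive solution implies $t\in K$, and $t\in K$ implies a solution with all values in $[1/M,M]$. If the given equations have boundedly many terms each, with coefficients from a fixed finite set, then $M$ is bounded.*

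*Proof:* Shift each variable by one, so that it ranges over $[1,2]$. For each shifted $s$-variable $y$, enforce the range by $y-1=(y'-1)^2$ and $2-y=(y''-1)^2$. These can be solved with $y',y''\in[1,2]$. In every equation, move negative terms to the other side and add one to both sides. Both sides are then computed from positive numbers by addition and multiplication.

An equality $x=y$ is expressed by $x+1=z$ and $y+1=z$. This also provides copies of unknowns, so indices can be kept distinct. The equations
$$x+1=x',\qquad \frac1w+\frac1{x'}=\frac1x,\qquad z+x=w$$
force $z=x^2$. Products follow from $x^2+y^2+xy+xy=(x+y)^2$. When the shifted variables lie in $[1,2]$, all intermediate values have positive upper and lower bounds that depend only on the coefficients and the number of terms in an equation. □

**Lemma 6** *There is an injective affine family of record laws $m(t)$, $t\in[0,1]^d$, with constant support and $O(N)$ labels, such that $m(t)$ has an explanation if and only if $t\in K$. When one exists, it can be chosen with all entries of all $\theta_g,\phi_h$ at least $1/(20M^2)$.*

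*Proof:* Put $\varepsilon=1/(10M)$. For each unknown $y_i$ of (4), create a left label $g_i$ and a right label $h_i$. Abbreviate $a_i=\theta_{g_i}(1*)$ and $b_i=\phi_{h_i}(1*)$. We impose the following product equations.

1. For each unknown, $a_ib_i=\varepsilon^2$.
2. For $y_i=c$, create a right label $h$ and require $a_i\,\phi_h(**)=\varepsilon c$.
3. For a sum, create a left label $g$ and require $\theta_g(11)b_i=\theta_g(10)b_j=\theta_g(1*)b_l=\varepsilon^2$.
4. For a sum of reciprocals, create a right label $h$ and require $a_i\phi_h(11)=a_j\phi_h(10)=a_l\phi_h(1*)=\varepsilon^2$.

The event $1*$ is the disjoint union of $11$ and $10$. Hence any solution of these equations gives the positive solution $y_i=a_i/\varepsilon$ of (4).

Conversely, take a solution of (4) in $[1/M,M]$, and set $a_i=\varepsilon y_i$ and $b_i=\varepsilon/y_i$. This determines the masses in items 3 and 4 consistently. In item 2 put $\phi_h(1*)=1/10$. Split $0*$ evenly, and split $1*$ evenly wherever its division is unspecified. Every event $1*$ then has mass at most $1/10$, and every entry is at least $1/(20M^2)$.

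Each pair $(g,h)$ carries at most one product equation. If it carries none, let $m_{gh}$ give weight one to the empty pattern. Otherwise its equation says that a pattern $e$, assigning $\ell\le3$ bits, is matched with some probability $c'\in(0,1)$. Give weight $c'$ to $e$, and weight $(1-c')/\ell$ to each of the $\ell$ one-bit patterns that contradict $e$. In any explanation, $(p,q)$ matches $e$ exactly when $\pi=e$, so the product equation holds.

It remains to construct the couplings for the distributions chosen above. By the weighted form of Hall's theorem, it suffices that any $j$ of the $\ell$ one-bit patterns together cover mass at least $j(1-c')/\ell$. For $j=\ell$ this is the product equation. For $j<\ell$ the requirement is at most $2/3$, and a collection containing $p_1=0$ or $q_1=0$ covers at least $9/10$. The only other nonempty collection is a single pattern on a second bit, with $\ell=3$. It covers at least $9/20>1/3$. □

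### 4.3 From records to tables

**Definition 2** *$G$ carries records if, for all label sets and every integer $k\ge4$, there is an injective map $m\mapsto P_m$ from record laws to tables, affine with nonnegative coefficients, such that*

*(a) if $m$ has an explanation with all entries at least $1/k$, then $P_m\in\mathcal M(G)$;*

*(b) if $P_m\in\mathcal M(G)$, then $m$ has an explanation;*

*(c) for fixed $k$, the domains have $O(|\mathcal L||\mathcal R|)$ states and $P_m$ is computable in polynomial time.*

This property depends only on $\mathcal M(G)$, and it passes from an induced subgraph to $G$.

**Theorem 1** *Suppose that $G$ carries records. Then*

*(i) $G$ is universal;*

*(ii) $\mathrm{Test}(G)$ is $\exists\mathbb R$-complete;*

*(iii) with $s$ states per observed variable, any Boolean combination of polynomial equations and inequalities defining $\mathcal M(G)$ uses a polynomial of degree $2^{\Omega(\sqrt s)}$.*

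*Proof:* (i) A closed semialgebraic set is a finite union $\bigcup_j\{t:f_{ji}(t)\ge0\text{ for all }i\}$ [Bochnak et al., 1998, Theorem 2.7.2]. Let $L>0$ bound all $|f_{ji}|$ on the cube. Then $t\in K$ exactly when
$$\prod_j\sum_i\bigl(f_{ji}(t)-Ls_{ji}\bigr)^2=0$$
has a solution with all $s_{ji}\in[0,1]$. Introducing rescaled variables for intermediate results makes this a quadratic system. Apply Lemma 6, take $k=20M^2$, and put $P_t=P_{m(t)}$. This family is affine and injective, and it satisfies conditions 1 and 3 of Definition 1.

For condition 2, consider the record laws in which each $m_{gh}$ gives total weight less than $1/16$ to nonempty patterns. Uniform $\theta_g,\phi_h$ explain them: couple each nonempty pattern to one matching value of $(p,q)$, and give the remaining mass to the empty pattern. These laws have nonempty interior in the affine hull of all record laws. By (a), a polynomial vanishing on $\mathcal M(G)$ therefore vanishes at every $P_m$.

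(ii) It is $\exists\mathbb R$-complete to decide whether equations of the forms $x=1$, $x+y=z$ and $xy=1$ have a solution with all values in $[\frac12,2]$ [Abrahamsen et al., 2018]. Rescale to $[0,1]$ and apply Lemma 6 with $d=0$. Here $M$ is bounded, so the reduction takes polynomial time.

(iii) The curve $t_2=t_1^{2^r}$ is defined by $r$ squarings. It is therefore the compatible part of an affine family with $O(r^2)$ states per variable, and unused states may be added. Restrict a description of $\mathcal M(G)$ to this family. Some nonzero restricted polynomial must vanish at infinitely many points of the curve, since otherwise the description would accept a neighborhood of one of its points. That polynomial is divisible by $t_2-t_1^{2^r}$. □

## 5 Large C-components

### 5.1 Shares

Consider a path $A\leftrightarrow B\leftrightarrow C$, with hidden variables $U_1$ on the left and $U_2$ on the right. The variable $B$ will publish the record, while $A$ and $C$ certify its truth without disclosing the missing bits. We do this by splitting bits into shares, an idea from zero-knowledge proofs with several provers [Ben-Or et al., 1988].

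Given $m$, draw $g$ and $h$ independently and uniformly, and draw $\pi\sim m_{gh}$. Give each of the four bits two binary *shares*, numbered 0 and 1. The shares are uniform, subject to the two shares of each assigned bit adding to its value modulo 2. Define

- $B$ to be $(g,h,\pi)$, together with both shares of every assigned bit;
- $\alpha_x$ to be $g$, together with share $x$ of each left bit;
- $\gamma_z$ to be $h$, together with share $z$ of each right bit.

A value $\alpha$ *fits $b$ at $x$* if it has the left label of $b$ and agrees with all left shares numbered $x$ that $b$ displays. The right side is treated in the same way. By construction, $\alpha_x$ fits $B$ at $x$ and $\gamma_z$ fits $B$ at $z$.

**Lemma 7** *(i) If $m$ has an explanation, there are independent $U_1,U_2$ from which $B$ can be generated, with $\alpha_0,\alpha_1$ functions of $U_1$ and $\gamma_0,\gamma_1$ functions of $U_2$, so that each triple $(B,\alpha_x,\gamma_z)$ has the law above.*

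*(ii) Let $U_1,U_2$ be independent, and let $B$, with the law above, be a function of $\omega=(U_1,U_2,\text{noise})$. Suppose that, for all $\omega,\omega'$ sharing $u_1$ and each $x\in\{0,1\}$, some $\alpha$ fits both $B(\omega)$ and $B(\omega')$ at $x$. Suppose the same on the right. Then $m$ has an explanation.*

*Proof:* (i) Let $U_1$ hold a uniform label $g$, bits $p\sim\theta_g$, and a uniformly random splitting of $p$ into shares. Define $U_2$ likewise. Let $B$ draw $\pi$ from the coupling, given $(g,h,p,q)$, and display the required shares. The left shares numbered $x$ and the right shares numbered $z$ are uniform and independent of $(g,h,\pi)$, just as in the definition. Together with $(g,h,\pi)$ they determine the triple.

(ii) All values of $B$ that occur with a given $u_1$ have the same left label, and agree on both shares of any left bit that they both display. So there are functions $g(U_1)$ and $p(U_1)$ that always agree with $B$, where a bit that is never displayed is set to zero. Similarly we obtain $h(U_2)$ and $q(U_2)$. The laws of $p$ given $g$ and of $q$ given $h$ explain $m$. □

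We call the two hypotheses of (ii) *left binding* and *right binding*. The tables below are built from $B$, one $\alpha_x$ and one $\gamma_z$, with the indices chosen independently of $B$ and the shares. They plainly satisfy the formal requirements and (c) of Definition 2, and Lemma 7(i) gives (a). To prove (b) we must establish binding in an arbitrary model that generates $P_m$. In such a model we merge the noises of $A$ and $C$ into $U_1$ and $U_2$, and write $\rho$ for all randomness outside $\omega$.

### 5.2 Three configurations

A *triangle* is a cycle of three bidirected edges. For it we use Fritz's (2012) device of having two variables announce the same coin.

**Lemma 8** *A bow-free graph containing a triangle carries records.*

*Proof:* The induced subgraph on the triangle has no arrows. Let $X$ be a fair coin supplied by the hidden parent $U_3$ of $A$ and $C$, and put $A=(X,\alpha_X)$ and $C=(X,\gamma_X)$.

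In any model generating this table, $X$ is a function of $(U_1,U_3)$ and also of $(U_2,U_3)$. It is therefore a function of $U_3$. Fix $u_3$ with $X=x$. The report of $A$ then depends only on $u_1$, and fits every value of $B$ that occurs with $u_1$. This is left binding, and right binding is symmetric. □

Say that $X$ *feeds* $Y$ if $X\to Y$ or $X\leftrightarrow Y$. Given an edge $A\leftrightarrow B$, a *switch* for the ordered pair $(A,B)$ is a variable other than $B$ that feeds $A$ and does not feed $B$. A path $A\leftrightarrow B\leftrightarrow C$ is

- *singly switched* if $(A,B)$ has a switch $X$, and either $X$ feeds $C$ or $A\to C$;
- *doubly switched* if both $(A,B)$ and $(C,B)$ have switches.

**Lemma 9** *A bow-free graph with no triangle and a singly switched path carries records.*

*Proof:* We first normalize the configuration. Since $X$ feeds $A$, the variable $A$ is not a parent of $X$. Suppose $C\to X$. Then $X$ does not feed $C$, so $A\to C$, and acyclicity gives $X\leftrightarrow A$. In this case $B\leftrightarrow A\leftrightarrow X$ is singly switched by $C$, which feeds both ends, and we use that path instead. We may thus assume that neither end is a parent of $X$. If $C\to A$, then $X$ feeds both ends, and we exchange their names.

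In the subgraph induced on $\{A,B,C,X\}$, the variable $B$ now has only the parents $U_1,U_2$. The only possible observed parent of $X$ is $B$, and that of $A$ is $X$. The possible observed parents of $C$ are $X$ and $A$.

Let $X=(X_1,X_2)$ have independent coordinates. Here $X_1$ takes the values $0,1,*$ with probabilities $\frac18,\frac18,\frac34$, and $X_2$ is a fair bit. With $\alpha_*=*$, put
$$A=(X_1,\alpha_{X_1}),\qquad C=(X_2,\gamma_{X_2}). \tag{5}$$
If $X$ does not feed $C$, append $X_2$ to $A$.

For (a), each coordinate must reach the variables that use it. If $X\leftrightarrow C$, that edge supplies $X_2$. Every other coordinate is supplied by the edge $X\leftrightarrow A$ if it is present, and by the noise of $X$ otherwise. The arrows deliver the coordinates as needed.

Now take any model generating $P_m$. The variable $X$ is a function of $(B,\rho)$ and is independent of $B$. Hence it has its stated law given every $\omega$.

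For left binding, let $\omega,\omega'$ share $u_1$. If $X\to A$, choose $\rho,\rho'$ that give $X=(x,0)$ with $\omega,\omega'$ respectively. If $X\leftrightarrow A$, choose $\rho$ that gives $X_1=x$ with $\omega$, and use the same $\rho$ with $\omega'$. In either case $A$ has the same inputs in both runs, and it announces $x$. Its report therefore fits both values of $B$ at $x$.

For right binding, let $\omega,\omega'$ share $u_2$. If there is no edge $X\leftrightarrow C$, choose $\rho,\rho'$ that give $X=(*,z)$ in both runs. This determines $A$, so $C$ has the same inputs in both.

If $X\leftrightarrow C$, then $C$ is a function of $(U_2,\rho,A)$. The event that $\rho$ gives $X=(*,z)$ with $\omega$ has probability $\frac38$. The event that it gives $X_1\ne *$ with $\omega'$ has probability $\frac14$. Choose $\rho$ in the first event and outside the second. Then $A=(*,*)$ in both runs, so $C$ again has the same inputs and announces $z$. □

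**Lemma 10** *A bow-free graph with no triangle, no singly switched path, and a doubly switched path carries records.*

*Proof:* Let $X_1$ and $X_2$ be switches for $(A,B)$ and $(C,B)$. Since no path is singly switched, $X_1$ does not feed $C$, $X_2$ does not feed $A$, and no arrow joins $A$ and $C$. In particular $X_1\ne X_2$. Pass to the subgraph induced on these five variables. There $A$ has just one parent besides $U_1$, namely $X_1$ or a hidden variable $H_1$ shared with $X_1$. Likewise $C$ has $X_2$ or $H_2$. Merge the noise of $X_i$ into $H_i$ when $H_i$ exists.

If $X_1\leftrightarrow A$, then neither $B$ nor $C$ is a parent of $X_1$, for otherwise $B\leftrightarrow A\leftrightarrow X_1$ would be singly switched by $C$. In that case the only possible observed parent of $X_1$ is $X_2$. The symmetric statement also holds.

Let $X_1,X_2$ be independent fair bits and use (5). For (a), each $X_i$ is supplied by $H_i$ or by its own noise. For (b), it suffices to show that each $X_i$ is independent of $\omega$, because the argument for left binding in Lemma 9 then applies on both sides. By symmetry we treat $X_1$.

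*Case 1: $X_2\leftrightarrow C$.* Since $C$ announces $X_2$, the triple $(B,C,X_2)$ is a function of $(\omega,H_2)$. The variable $X_1$ is a function of this triple and of randomness independent of $(\omega,H_2)$. Its law given $(\omega,H_2)$ is therefore $P_m(x_1\mid b,c,x_2)=\frac12$.

*Case 2: $X_2\to C$ and $X_1\leftrightarrow A$.* If $X_1$ has no observed parent, it is a function of $\rho$. Otherwise $X_2\to X_1$, and by bow-freeness $X_1$ is a function of $(X_2,H_1)$. Case 1 with the sides exchanged shows that $X_2$ is independent of $(\omega,H_1)$. Hence $(X_2,H_1)$ is independent of $\omega$.

*Case 3: $X_2\to C$ and $X_1\to A$.* Exchange the sides if necessary so that $X_1$ precedes $X_2$. Lemma 3 then applies and gives the claim for both variables. □

### 5.3 The classification

**Lemma 11** *A reduced bow-free graph with a c-component of size at least three contains a triangle, a singly switched path, or a doubly switched path.*

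*Proof:* Assume that there is no triangle and no singly switched path. Call an ordered pair $(A,B)$ with $A\leftrightarrow B$ *exposed* if it has no switch. Some variable has two bidirected edges, so it suffices to show that no pair is exposed. Our assumption gives
$$A\leftrightarrow B\leftrightarrow C\ \text{ and }\ A\to C\quad\Longrightarrow\quad (A,B)\text{ is exposed}. \tag{6}$$

First, if $(A,B)$ is exposed, then some pair $(A',B)$ is exposed in which $A'$ is not a leaf and is $A$ or an ancestor of $A$. To see this, suppose that $A$ is a leaf. It cannot be peeled, so it has a parent $X$ that is not a parent of $B$, and $X\ne B$ by bow-freeness. Since $X$ is not a switch, $X\leftrightarrow B$. By (6), $(X,B)$ is exposed. Repeat with $X$ in place of $A$. By acyclicity the process stops, and it can stop only at a non-leaf.

Next, suppose that $(W_1,W_0)$ is exposed and $W_1$ is not a leaf. Take $W\ne W_0$ with $W\leftrightarrow W_1$. Then $W$ feeds $W_0$, and as there is no triangle, $W\to W_0$. By (6), $(W,W_1)$ is exposed. The previous paragraph gives an exposed pair $(W_2,W_1)$ in which $W_2$ is not a leaf and is a proper ancestor of $W_0$.

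Thus any exposed pair leads to an infinite sequence in which each $W_{i+2}$ is a proper ancestor of $W_i$. This is impossible in a finite acyclic graph. □

**Theorem 2 (Trichotomy)** *Let $G$ be a bow-free semi-Markovian graph. Peel leaves in any order until the graph is reduced, and let $c$ be the size of the largest remaining c-component.*

*(i) If $c=1$, then $\mathcal M(G)$ is defined by conditional independences, and $\mathrm{Test}(G)$ is solvable in polynomial time.*

*(ii) If $c=2$, then on each support $\mathcal M(G)$ is defined by linear inequalities in the quantities (2) of the reduced graph. $G$ is not universal, and $\mathrm{Test}(G)$ is NP-complete.*

*(iii) If $c\ge3$, then $G$ is universal, $\mathrm{Test}(G)$ is $\exists\mathbb R$-complete, and the degree bound of Theorem 1 holds.*

*In particular, polynomial equations suffice to define $\mathcal M(G)$ among tables, for all finite domains, if and only if $c=1$.*

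*Proof:* By Lemma 1 we may assume that $G$ is reduced. In case (i) there are no hidden variables, and membership means that each variable is independent of its other predecessors given its parents. Case (ii) follows from Lemmas 2 and 4. In case (iii), Lemmas 8–11 show that $G$ carries records, and Theorem 1 applies. The last statement follows from (i), Lemma 4 and Definition 1. □

In Figure 1(a), $B$ can be peeled. The other two graphs are already reduced, with $c=2$ and $c=3$. In Figure 1(c), the path $C\leftrightarrow A\leftrightarrow D$ is singly switched by $B$.

With three observed variables we can dispense with both restrictions on the graph. One further case is needed, the graph of *unrelated confounders*
$$A\leftarrow B\to C,\qquad A\leftrightarrow B\leftrightarrow C. \tag{7}$$

**Lemma 12** *The graph (7) carries records.*

Here $A$ and $C$ see the record before reporting, so shares are of no use. The Appendix gives a different construction.

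**Theorem 3** *A Bayesian network with three observed variables and arbitrary hidden variables is universal if and only if its model is that of the triangle or, up to relabeling, that of (7). Both satisfy all conclusions of Theorem 1.*

*Proof:* Up to relabeling, every such model is that of a graph without hidden variables, the instrumental graph $A\to B\to C$ with $B\leftrightarrow C$, the triangle, or (7) [Evans, 2016]. Lemma 2 covers the first two kinds, and Lemmas 8 and 12 cover the others. □

Tian and Pearl showed that projecting a network to a semi-Markovian graph leaves the constraints of their procedure unchanged. The remaining implications can change completely. One hidden variable with three children imposes no constraint, while its projection, the triangle, is universal.

## 6 Conclusion

For a bow-free semi-Markovian graph, the c-components that survive peeling determine whether its testable implications are conditional independences, linear conditions on c-factors, or a universal family of polynomial conditions. We have not classified graphs on more than three observed variables that have bows or hidden variables with more than two children, although any graph with a universal induced subgraph is universal. Our constructions also rely on zero entries, and we do not know whether testing remains $\exists\mathbb R$-complete for strictly positive tables.

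## Appendix: Proof of Lemma 12

**The table.** Write a pattern as $(\sigma,\tau)$, its left and right parts. Let $\mathcal B$ be the set of tuples $(\sigma,j,\tau,j')$ with $j,j'\in\{1,\dots,k\}$, and identify it with $\mathbb Z_T$, where $T=81k^2$. The domain of $B$ is $\mathcal B\cup\{\circ\}$.

A *left probe* is a pair $(b,b')\in\mathcal B^2$ whose left parts contradict each other. Right probes are defined likewise. Let $\Lambda_1$ consist of $\mathcal L$ and the right probes, and $\Lambda_2$ of $\mathcal R$ and the left probes, all regarded as distinct labels. Number the labels $1,\dots,L$, with $\Lambda_1$ first, and give them probabilities
$$w_\lambda\propto (T+1)^L+(T+1)^{\lambda-1}. \tag{8}$$

Suppose that $m$ has an explanation with entries at least $1/k$. Let $U_1$ hold a label $\lambda\sim w$, an independent uniform index $i\in\mathbb Z_T$, and bits $W_{\sigma j}$. These bits are zero unless $\lambda=g\in\mathcal L$. In that case $U_1$ also holds $p\sim\theta_g$ and independent uniform pointers $J_\sigma\in\{1,\dots,k\}$.

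If $p$ does not match $\sigma$, all $W_{\sigma j}$ are zero. If it does, $W_{\sigma J_\sigma}=1$, and each other $W_{\sigma j}$ is one with probability $(1/\theta_g(\sigma)-1)/(k-1)$. Thus every $W_{\sigma j}$ has mean $1/k$ given $g$.

For $b=(\sigma,j,\tau,j')$ write $W_b=W_{\sigma j}$, and put $W_\circ=0$. Define $U_2$ symmetrically, with label $\mu$, index $i'$, pointers $J'_\tau$ and bits $W'_b$. Let $A=(\lambda,i,W_B)$ and $C=(\mu,i',W'_B)$, and choose $B$ as follows.

1. If $\lambda=\mu$, then $B=i-i'$.
2. If $(\lambda,\mu)\in\mathcal L\times\mathcal R$, draw $(\sigma,\tau)$ from the coupling and put $B=(\sigma,J_\sigma,\tau,J'_\tau)$.
3. If $\lambda\in\Lambda_1$ and $\mu$ is a left probe $(b,b')$, put $B=b$ when $W_b=0$, and $B=b'$ otherwise. If $\lambda$ is a right probe and $\mu\in\mathcal R$, do the same with $W'$.
4. In all other cases, $B=\circ$.

In case 1, each reported bit is either constantly zero or has mean $1/k$, independently of the indices. In case 2, both reported bits are one and the pointers are uniform. In case 3, both reported bits are zero, and $b'$ has probability $1/k$ or $0$ according to the labels. The table therefore depends only on $m$. This description defines $P_m$ for every $m$, and it satisfies all of Definition 2 except possibly (b).

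**The labels are truthful.** Take any model generating $P_m$, with the noises of $A$ and $C$ merged into $U_1$ and $U_2$. For each value $b$, including $\circ$, let $(\lambda_b,i_b,W_b)$ be the response of $A$, a function of $U_1$. Let $(\mu_b,i'_b,W'_b)$ be the response of $C$, a function of $U_2$.

We use the following fact. Let $\xi(U_1)$ and $\zeta(U_2)$ take values in a finite set carrying a positive distribution $\nu$. Let $D$ be a set of pairs that supports a coupling of $\nu$ with itself, and suppose that
$$P(B=b,\ \xi=x,\ \zeta=y)=\nu_x\nu_y\qquad\text{for all }(x,y)\in D.$$
Then $\xi$ and $\zeta$ have law $\nu$, and $B=b$ whenever $(\xi,\zeta)\in D$. Indeed, independence gives $\nu_x\nu_y\le P(\xi=x)P(\zeta=y)$ on $D$. Taking logarithms and averaging under the coupling shows that the relative entropies of $\nu$ with respect to the two laws have a nonpositive sum. Both vanish, and all the inequalities become equalities.

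Apply this with $b=\circ$, $\xi=\lambda_\circ$, $\zeta=\mu_\circ$, and $D$ the set of label pairs in case 4. This set contains all off-diagonal pairs within $\Lambda_1$ and within $\Lambda_2$. It supports a coupling of $w$ with itself, because no label has more than half the weight of its part. Hence $\lambda_\circ$ and $\mu_\circ$ have law $w$, and
$$B\ne\circ\quad\Longrightarrow\quad\lambda_\circ\le\mu_\circ. \tag{9}$$

Now apply the fact to $b\in\mathcal B$, with $\xi=(\lambda_b,i_b)$, $\zeta=(\mu_b,i'_b+b)$, weights $w_\lambda/T$, and $D$ the diagonal. We find that $B=b$ on each rectangle $\{\xi=x\}\times\{\zeta=x\}$. By (9),
$$E[\lambda_\circ\mid\xi=x]\ \le\ \max_{\xi=x}\lambda_\circ\ \le\ \min_{\zeta=x}\mu_\circ\ \le\ E[\mu_\circ\mid\zeta=x].$$
The two ends have the same average over $x$, so equality holds throughout. In particular $\lambda_\circ$ is constant on each level set of $\xi$.

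The event $\{\lambda_\circ=\lambda\}$ is thus a union of such level sets. If $n_\kappa$ of them have $\lambda_b=\kappa$, then $Tw_\lambda=\sum_\kappa n_\kappa w_\kappa$ with $0\le n_\kappa\le T$. Use the integer weights in (8) and reduce modulo $(T+1)^L$. Uniqueness of digits in base $T+1$ gives $n_\lambda=T$ and all other $n_\kappa=0$. Therefore $\lambda_b=\lambda_\circ$ for every $b$, and similarly $\mu_b=\mu_\circ$.

**The explanation.** Let $u_1$ have label $g\in\mathcal L$, and let $(b,b')$ be a left probe. Pair $u_1$ with a value of $U_2$ whose label is that probe. The support of $P_m$ requires that $B\in\{b,b'\}$ and that $A$ report the bit zero. So $W_b(u_1)$ and $W_{b'}(u_1)$ are not both one.

The left parts of the $b\in\mathcal B$ with $W_b(u_1)=1$ are therefore pairwise consistent, and some $p(u_1)\in\{0,1\}^2$ matches all of them. Define $q(u_2)$ in the same way. Given labels $(g,h)\in\mathcal L\times\mathcal R$, the pattern in $B$ has law $m_{gh}$ and both reported bits are one, so $(p,q)$ matches that pattern. Since $U_1$ and $U_2$ are independent, the laws of $p$ given $g$ and of $q$ given $h$ explain $m$. □
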